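# The Price of Convexity in Single Index Models with an Unknown Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy attainable by one convex objective in a single index model with unknown monotone link is determined. The objective may depend arbitrarily on the responses and need not be a sum over observations, but it sees the covariates only through the linear predictor. For arbitrary designs, bi-Lipschitz links and Gaussian noise, the best such objective has worst-case error of exact order $1/\sqrt{\log n}$. It therefore needs exponentially many samples where nonconvex methods need polynomially many. The rate is attained by a modification of the Single Index Latent Variable (SILVar) objective that deconvolves the histogram of the responses. For binary responses, no convex objective is consistent. When only a bound on the noise is known, the original SILVar objective is optimal up to a constant factor.

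## I. Introduction

Must we know how a sensor saturates in order to learn what drives it? The firing rate of a neuron and the demand at a bicycle station can each be modeled as an increasing function, the link, of a weighted sum of inputs. When the link is known, the weights are found by minimizing a convex loss. When it is unknown, one can refit it between gradient steps, as the Isotron does [3]–[5], or solve a nonconvex least squares problem [6]. For bounded data, both approaches converge at polynomial rates.

Mei and Moura [1], following Acharyya and Ghosh [2], base the SILVar model on a third approach. They minimize a Bregman loss over the link as well as the weights. This leaves one convex function of the weights, to which sparse and low-rank penalties can be added. Their error bound is conditional on a gradient being small at the true parameter. We ask what this approach can achieve at best: *how accurate can any convex objective be when the link is unknown?*

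The table gives the answer for the worst-case root mean squared error.

| Responses | Lower bound for every convex objective | Attained by |
|---|---|---|
| Standard Gaussian noise | $c/\sqrt{\log n}$ | Algorithm 1 |
| Centered noise bounded by $\sigma$ | $c\sigma$ | the SILVar objective |
| Binary | $c$ | the SILVar objective |
| Any natural exponential family, such as Poisson | $c/\log n$ | no matching bound claimed |

The lower bounds need only two covariates. They hold even if the slope of the link is known to within one percent.

Li and Duan [7] showed that convex losses recover the direction of the weights under a linearity condition on the design, which Gaussian designs satisfy. The closest negative results concern separable classification losses under label noise [8], [9] and separable losses in linear regression [10]. Others concern calibration for ranking metrics [11], [12] and convex penalties added to least squares [13]. Our bound covers loss and penalty together, assumes no separability or symmetry, and lets the objective be chosen after the responses are seen. To our knowledge, no rate was known for this class of objectives, and no member of it was known to be consistent for arbitrary designs and unknown links.

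Section II fixes notation. Section III defines the class of objectives and places SILVar in it. Section IV gives the optimal objective for Gaussian noise, and Section V states the matching bounds. Section VI works out two examples. Proofs are in the appendices.

## II. Background

### A. Single Index Models and the Bregman Loss

On $\mathbb R^n$ we use $\langle u,v\rangle=\frac1n\sum_iu_iv_i$ and its norm $\|\cdot\|$. Scalar functions act on vectors entrywise. Let $\mathcal C_\kappa$ be the set of functions on $\mathbb R$ whose difference quotients lie in $[\kappa,1]$.

An *instance* consists of a design $X\in\mathbb R^{n\times p}$, a vector $a^*$, a link $g\in\mathcal C_\kappa$, and independent responses $y_i$ with
$$\mathbb E y=\mu=g(Xa^*).$$

Let $G'=g$, and let $G_*$ be the convex conjugate of $G$. At an index vector $\theta=Xa$, the SILVar loss with the link minimized out is
$$F_y(\theta)=\min_{G'\in\mathcal C_0}\ \frac1n\sum_i\big[G(\theta_i)+G_*(y_i)-y_i\theta_i\big].\tag{1}$$

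### B. Permutahedra

Let $\mathcal P(v)$ be the convex hull of the permutations of $v\in\mathbb R^n$. By the theorems of Hardy–Littlewood–Pólya, Birkhoff and Rado [14], the following are equivalent:

- $u\in\mathcal P(v)$.
- $u=Dv$ for a doubly stochastic matrix $D$.
- $\sum_i f(u_i)\le\sum_i f(v_i)$ for every convex $f$.
- The vectors have equal sums, and for each $k$ the $k$ smallest entries of $u$ sum to at least as much as those of $v$.

Put
$$H(q,\theta)=\langle q,\theta\rangle-\tfrac12\|q\|^2,\qquad \Omega_v(\theta)=\max_{q\in\mathcal P(v)}H(q,\theta).$$
The maximizer is the projection $\Pi_v(\theta)$ of $\theta$ onto $\mathcal P(v)$. It is also the gradient of the convex function $\Omega_v$, and it can be computed by sorting and isotonic regression [15]. Strong concavity in $q$ gives
$$\Omega_v(\theta)\ge H(q,\theta)+\tfrac12\|\Pi_v(\theta)-q\|^2\qquad\text{for }q\in\mathcal P(v).\tag{2}$$

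## III. Convex Index Objectives

### A. Definition

An *index objective* assigns to each $y\in\mathbb R^n$ a function
$$\mathcal L_y:\mathbb R^n\times\mathbb R^p\to\mathbb R\cup\{\infty\}$$
with convex sublevel sets. Its solutions are the minimizers of $a\mapsto\mathcal L_y(Xa,a)$. We grant it the best possible link afterwards and define
$$\operatorname{err}(\mathcal L)=\sup_{\text{solutions }\hat a}\ \inf_{\tilde g\text{ nondecreasing}}\|\tilde g(X\hat a)-\mu\|.$$
The error is infinite if there is no solution. The supremum is needed, since otherwise the zero objective would be perfect. We assume that the events considered are measurable.

The class contains all convex pointwise, pairwise and listwise losses, with any convex penalties and constraints. It allows auxiliary variables, such as an intercept or a sparse plus low-rank split, to be minimized out of a jointly convex problem. Tuning parameters may depend on $y$, $n$ and the noise law. Any further use of $X$, as in cross-validation, is outside the definition.

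### B. Connection to SILVar

**Theorem 1.** *For all $v,\theta\in\mathbb R^n$ there is a $\hat g\in\mathcal C_0$ with $\Pi_v(\theta)=\hat g(\theta)$. Moreover,*
$$F_y(\theta)=\Omega_y(\theta)-\langle y,\theta\rangle+\tfrac12\|y\|^2.\tag{3}$$
*The function $a\mapsto F_y(Xa)$ has a minimizer. If $\kappa>0$, every minimizer satisfies*
$$\|\Pi_y(X\hat a)-\mu\|\le(1+\kappa^{-1/2})\|y-\mu\|.$$

The proof is in Appendix A. Identity (3) is a finite form of the duality for weak optimal transport [16], and its right side is a projection loss in the sense of [17]. It shows directly that SILVar is an index objective. It also shows that SILVar uses $y$ in two roles: as labels in the linear term, and as an unordered histogram in $\Omega_y$.

## IV. Learning under Gaussian Noise

The histogram that belongs in (3) is that of the means $\mu_i$. Noise spreads the responses, so $\mathcal P(y)$ is too large. We replace it by a permutahedron that nearly contains $\mu$ and is only slightly larger than $\mathcal P(\mu)$.

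Let the noise be standard Gaussian, and let $B$ bound the size of $\mu$ as in Assumption 2 below. Let $V$ have density proportional to $(\sin(t/6)/t)^6$. Then $\mathbb EV=0$ and $\mathbb EV^4<\infty$, and its characteristic function $\varphi_V$ vanishes outside $[-1,1]$.

**Algorithm 1 (deconvolved SILVar).**

1. Set $\tau=\sqrt{2/\log n}$ and $T=n^{1/20}$. Compute
$$\hat f(t)=\frac1{2\pi}\int e^{-\mathrm i\omega t}\varphi_V(\tau\omega)\,e^{\omega^2/2}\,\frac1n\sum_je^{\mathrm i\omega y_j}\,d\omega.$$
2. Normalize $\max(\hat f,0)\mathbf 1_{[-T,T]}$ to a probability law, using a point mass at $0$ if it vanishes. Let $v_i$ be the average of its quantile function over $[(i-1)/n,i/n]$.
3. With $\theta$ equal to $Xa$ minus its mean, minimize $\Omega_v(\theta)-\langle y,\theta\rangle$ subject to $\|\theta\|\le B/\kappa$.
4. Return the minimizer $\hat\theta$ and the fit $\hat\mu=\Pi_v(\hat\theta)$.

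The vector $v$ depends only on $y$, so step 3 is a convex index objective. Step 1 is the deconvolution kernel estimator [18], [19]. Measuring deconvolution error in Wasserstein distance follows [20], and recovering a monotone function from a deconvolved histogram is the idea of uncoupled isotonic regression [21].

## V. Performance

We use the following assumptions.

1. The link lies in $\mathcal C_\kappa$ for a fixed $\kappa\in(0,1)$.
2. The errors $y_i-\mu_i$ are standard Gaussian, and $\frac1n\sum_i\mu_i^4\le B^4$ for a fixed $B\ge2$.

Nothing else is assumed about $X$. The constants $c$, $C$ and $n_0$ may depend on $\kappa$, $B$ and the response family. They do not depend on $n$, $p$, the instance or the objective.

**Theorem 2.** *Under Assumptions 1 and 2, for $n\ge n_0$, Algorithm 1 satisfies*
$$\mathbb E\sup_{\hat\theta}\|\hat\mu-\mu\|^2\le\frac{4(\kappa^{-1}-1)\,\mathbb EV^2}{\log n}+C\Big(\sqrt{p/n}+n^{-1/20}\Big),$$
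*where the supremum is over the minimizers in step 3.*

The main result says that no other convex objective improves on this rate.

**Theorem 3.** *Fix $\kappa\in(0,1)$ and one of the following response models, with its rate $r_n$.*

- *(i) Assumption 2 holds, and $r_n=(\log n)^{-1/2}$.*
- *(ii) The responses are Bernoulli, and $r_n=1$.*
- *(iii) The responses come from a fixed nondegenerate one-parameter natural exponential family, and $r_n=1/\log n$.*

*For all $n\ge n_0$, all $p\ge2$ and every index objective $\mathcal L$, there is an instance satisfying Assumption 1 with*
$$\mathbb P\big(\operatorname{err}(\mathcal L)\ge c\,r_n\big)\ge c.$$
*Its design has two nonzero columns and $O(\log n)$ distinct rows. In case (ii) it has nine distinct rows.*

The proofs are in Appendices B and C.

**Corollary 4.** *Under Assumptions 1 and 2, for $2\le p\le n/\log^2n$,*
$$\inf_{\mathcal L}\ \sup_{\text{instances}}\mathbb E\operatorname{err}(\mathcal L)\asymp\frac1{\sqrt{\log n}}.$$
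*If Assumption 2 is replaced by $|y_i-\mu_i|\le\sigma$, the same quantity is of order $\sigma$, and the SILVar objective attains this order.*

*Proof.* By Theorem 1, $\hat\mu$ is a nondecreasing function of the fitted index. The first claim then follows from Theorems 2 and 3(i). For the second, combine Theorem 1 with Theorem 3(ii) for responses in $\{0,\sigma\}$. ∎

Under Gaussian noise, error $\varepsilon$ therefore costs $\exp(\Theta(\varepsilon^{-2}))$ samples in fixed dimension. Yet the instances in Theorem 3 are statistically easy. Their fitted vectors lie in a space of dimension $O(\log n)$, so least squares over $(a,g)$ has error $O(\sqrt{\log n/n})$ on them.

The proof builds finitely many designs that share one response vector. Each design contains a decoy score that orders the means wrongly. We arrange that, if every solution is accurate, then each decoy is a convex combination of these solutions, up to scale. In the design with the largest optimal value, the decoy must then be a solution too.

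## VI. Examples

### A. The Gradient Is Not Lipschitz Monotonic Regression

By (3), $\nabla F_y(\theta)=\Pi_y(\theta)-y$. In [1], the gradient is computed with the least squares fit from $\mathcal C_0$ in place of $\Pi_y(\theta)$. These differ. For $\theta=(0,1)$ and $y=(1,0)$, the projection is $(0,1)$ and the least squares fit is $(\frac12,\frac12)$.

The iteration in [1] is a proximal form of the Lipschitz Isotron [4]. Our results concern the objective (1), and make no claim about that iteration or the experiments run with it.

### B. Noise Can Erase the Nonlinearity

Suppose $X$ has an intercept, and let $\theta^{\rm ls}$ be the ordinary least squares fit. If $\theta^{\rm ls}\in\mathcal P(y)$, the gradient there is $\theta^{\rm ls}-y$, which is orthogonal to the columns of $X$. Linear regression is then an exact SILVar solution, with the identity as fitted link.

This happens whenever $|\theta_i^{\rm ls}-\bar y|\le r$ for all $i$, at least a quarter of the responses exceed $\bar y+2r$, and at least a quarter lie below $\bar y-2r$. Indeed, the sum of the $k$ largest $y_i-\bar y$ is concave in $k$, hence at least $r\min(k,n-k)$. The corresponding sum for $\theta^{\rm ls}$ is at most $r\min(k,n-k)$. So once the noise is wide compared with the signal, (1) is minimized by linear regression whatever the true link.

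## VII. Conclusion

One convex objective can learn a single index model with an unknown link under Gaussian noise, for every design. The best possible rate is that of deconvolution, and with binary responses consistency is impossible.

The bounds are sharp in $n$, but we have not determined their dependence on $\kappa$. The constant in Theorem 3 comes from a finite symmetrization and is extremely small. The exact rate for Poisson responses, and the effect of tuning an objective by cross-validation, remain open.

## Appendix A: Proof of Theorem 1

Let $q=\Pi_v(\theta)$ and $z=\theta-q$. Then $q$ maximizes $\langle z,\cdot\rangle$ over $\mathcal P(v)$. Swapping two entries of $q$ shows that $(q_i-q_j)(z_i-z_j)\ge0$. Hence $0\le q_i-q_j\le\theta_i-\theta_j$ whenever $\theta_i\ge\theta_j$, and interpolation gives $\hat g$.

Now take $v=y$. If $G'\in\mathcal C_0$, then $G_*(t)=t^2/2+\Psi(t)$ with $\Psi$ convex, possibly infinite. We have
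$$G(\theta_i)\ge q_i\theta_i-q_i^2/2-\Psi(q_i),\qquad \sum_i\Psi(q_i)\le\sum_i\Psi(y_i).$$
These give "$\ge$" in (3).

Conversely, let $\tilde y$ be a permutation of $y$ ordered like $z$. It also maximizes $\langle z,\cdot\rangle$, so $\langle z,\tilde y\rangle=\langle z,q\rangle$. Choose a finite convex $\Psi$ with $z_i\in\partial\Psi(\tilde y_i)$ for all $i$, and let $G$ be the conjugate of $t^2/2+\Psi$. Then $G'\in\mathcal C_0$ and
$$G(\theta_i)\le q_i^2/2+\Psi_*(z_i),\qquad\frac1n\sum_i[\Psi_*(z_i)+\Psi(y_i)]=\langle z,q\rangle.$$
Since $\frac12\|q\|^2+\langle z,q\rangle=\Omega_y(\theta)$, this gives "$\le$".

The function $F_y(Xa)$ is nonnegative and is quadratic on each of finitely many polyhedra covering $\mathbb R^p$. It therefore attains its minimum. Apply (2) with $q=y$, and then use the true link in (1):
$$\tfrac12\|\Pi_y(X\hat a)-y\|^2\le F_y(X\hat a)\le F_y(Xa^*)\le\tfrac1{2\kappa}\|y-\mu\|^2.$$
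The last step holds because the loss at the true link is the Bregman divergence of $G_*$ between $y$ and $\mu$, and $G_*'=g^{-1}$ is $1/\kappa$-Lipschitz. The triangle inequality completes the proof. ∎

## Appendix B: Proof of Theorem 2

Let $U$ be a uniformly chosen entry of $\mu$ plus an independent $\tau V$, and let $f$ be its density. Define $v^\circ$ by averaging the quantile function of $U$ as in step 2. Adding independent centered noise increases a law in convex order, so
$$\mu\in\mathcal P(v^\circ),\qquad\|v^\circ\|^2\le\mathbb EU^2=\|\mu\|^2+\tau^2\,\mathbb EV^2.\tag{4}$$

*Estimating $v^\circ$.* We have $\mathbb E\hat f=f$, and $e^{\omega^2}\le\sqrt n$ for $|\omega|\le1/\tau$. Plancherel's theorem gives
$$\mathbb E\|\hat f-f\|_{L^2}^2\le \frac{1}{\pi\tau\sqrt n}.$$
Conditioning $U$ on $|U|\le T$ moves its law by at most $4\mathbb EU^4/T^2$ in squared 2-Wasserstein distance. For $n\ge n_0$ this event has probability at least $1/2$. The conditioned law is then within $2\sqrt{2T}\|\hat f-f\|_{L^2}$ of the law in step 2 in total variation, and both are supported on $[-T,T]$.

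By Jensen's inequality, $\delta=\|v-v^\circ\|$ is at most the 2-Wasserstein distance between the law in step 2 and that of $U$. Hence
$$\mathbb E\delta^2\le C\big(T^{5/2}\tau^{-1/2}n^{-1/4}+T^{-2}\big)\le Cn^{-1/10}.\tag{5}$$

*Bias.* Let $\theta^*$ be $Xa^*$ minus its mean. It is feasible because $g^{-1}$ is $1/\kappa$-Lipschitz. Write $\theta^*=\mu+\psi(\mu)$, where $\psi$ is nondecreasing and $L$-Lipschitz with $L=\kappa^{-1}-1$. Let $\Psi'=\psi$. For $q\in\mathcal P(v^\circ)$,
$$\begin{aligned}H(q,\theta^*)-H(\mu,\theta^*)&=\langle q-\mu,\psi(\mu)\rangle-\tfrac12\|q-\mu\|^2\\&\le\frac1n\sum_i[\Psi(q_i)-\Psi(\mu_i)]\le\frac1n\sum_i[\Psi(v_i^\circ)-\Psi(\mu_i)].\end{aligned}$$
The function $Lt^2/2-\Psi$ is convex as well, so (4) yields
$$\Omega_{v^\circ}(\theta^*)-H(\mu,\theta^*)\le\tfrac L2\big(\|v^\circ\|^2-\|\mu\|^2\big)\le\tfrac L2\tau^2\,\mathbb EV^2.\tag{6}$$

*Combining the bounds.* For doubly stochastic $D$ and feasible $\theta$, we have $\|Dv-Dv^\circ\|\le\delta$ and
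$$|H(Dv,\theta)-H(Dv^\circ,\theta)|\le\delta':=C(\delta+\delta^2).$$
Write $\mu=Dv^\circ$ and put $\tilde\mu=Dv$. By (2) and the optimality of $\hat\theta$,
$$\begin{aligned}\tfrac12\|\hat\mu-\tilde\mu\|^2&\le\Omega_v(\hat\theta)-H(\mu,\hat\theta)+\delta'\\&\le\Omega_{v^\circ}(\theta^*)-H(\mu,\theta^*)+\langle y-\mu,\hat\theta-\theta^*\rangle+2\delta'.\end{aligned}$$
The vector $\hat\theta-\theta^*$ has norm at most $2B/\kappa$ and lies in a fixed space of dimension at most $p$. The supremum of the noise term therefore has mean at most $(2B/\kappa)\sqrt{p/n}$. Now use $\|\hat\mu-\mu\|^2\le2\|\hat\mu-\tilde\mu\|^2+2\delta^2$ with (5) and (6). ∎

## Appendix C: Proof of Theorem 3

### A. Construction

Fix a rational $\alpha\in(0,1/10)$ with $\big(\frac{1-3\alpha}{1+3\alpha}\big)^2>\kappa$, and put $\lambda=1-3\alpha^2/101$. Let $A:\mathbb Z\to\mathbb R$ have period 6, with
$$A(0)=-2\alpha,\qquad A(\pm1)=\alpha,\qquad A(2)=A(3)=A(4)=0.$$

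For each sign $s=\pm1$, let $I_s$ consist of the nine atoms in the table. Each atom has a mean level $t$, a true index $\theta$, a decoy score $\phi$ and a mass $\rho$.

| Atoms | $t$ | $\theta$ | $\phi$ | $\rho$ |
|---|---|---|---|---|
| Core: $u\in\{0,\pm1,\pm10\}$ | $u-sA(u)$ | $u+sA(u)$ | $\lambda u$ | $1$ |
| Bridge: $u=\pm3$, $\chi=\pm1$ | $u$ | $u$ | $u+6\chi$ | $\eta$ |

The number $\eta\in(0,1)$ is fixed in Proposition 5. Let $I$ be the disjoint union of $I_+$ and $I_-$, and put $\xi_i=(\theta_i+\phi_i)/2$.

For $b\in6\mathbb Z$ and $i\in I_s$, define the covariate
$$x(b,i)=\big(b+\phi_i,\ s(\xi_i-\phi_i)\big).$$
Its dot products with $(1,0)$, $(1,s)$ and $(1,2s)$ are $b+\phi_i$, $b+\xi_i$ and $b+\theta_i$.

Let $g_s$ be the piecewise linear function with $g_s(u+sA(u))=u-sA(u)$ for $u\in\mathbb Z$. The ratio of its smallest slope to its largest exceeds $\kappa$, and
$$b+t_i=g_s\big(x(b,i)\cdot(1,2s)\big).\tag{7}$$

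For $i\in I_s$, let $\gamma_i=(s,\ s\phi_i,\ \theta_i-\phi_i)$. For $m\in\mathbb C^I$, put $\Gamma m=\sum_im_i\gamma_i$. A mass vector satisfies $\Gamma m=0$ exactly when its two halves have equal mass and equal sums of $\phi$, and that common sum is the average of their sums of $\xi$.

Let $d(z)=\sum_i\rho_ie^{zt_i}\gamma_i$. The bridge terms cancel on summing over $s$ and $\chi$. Over the five core values of $u$,
$$\sum u=\sum A=\sum uA=0,\qquad(1-\lambda)\sum u^2=6\alpha^2=\sum A^2.$$
Consequently,
$$\begin{aligned}d_1(z)&=-2\sum_ue^{zu}\sinh(zA(u))=O(z^3),\\d_2(z)&=-2\lambda\sum_uue^{zu}\sinh(zA(u))=O(z^2),\\d_3(z)&=\sum_{u,s}\big((1-\lambda)u+sA(u)\big)e^{z(u-sA(u))}=O(z^2).\end{aligned}\tag{8}$$
In particular, both $\rho$ and $(\rho_it_i)_i$ lie in $\ker\Gamma$.

### B. Propositions

**Proposition 5 (finite coupling).** *There exist $\eta,r_0>0$, a finite set $\mathcal S$, signs $s_1,\dots,s_N$ of which half are positive, maps $\iota_j:\mathcal S\to I_{s_j}$, and an $N\times N$ stochastic matrix $W$ with the following properties.*

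*(a) For all $j$ and all $\omega\in\mathcal S$,*
$$\phi_{\iota_j(\omega)}=\sum_lW_{jl}\,\xi_{\iota_l(\omega)},\qquad\sum_lW_{jl}s_l=0.$$

*(b) For every real $m\in\ker\Gamma$ with $\|m-\rho\|_\infty\le r_0$, there is a measure $\mathsf p_m$ on $\mathcal S$ whose image under each $\iota_j$ is the restriction of $m$ to $I_{s_j}$. The same holds for positive multiples of such $m$.*

*Proof.* Consider a nonzero, nonnegative $m\in\ker\Gamma$. Let $Q_{s,\phi}$ and $Q_{s,\xi}$ be the quantile functions of $\phi$ and $\xi$ under the normalized restriction of $m$ to $I_s$. Put
$$\Delta_s(r)=\int_0^r\Big(Q_{s,\phi}-\tfrac12Q_{+,\xi}-\tfrac12Q_{-,\xi}\Big).$$
Since $\Gamma m=0$, we have $\Delta_s(1)=0$.

Let $m^0$ equal 1 on the core and 0 on the bridge. On the core, $\xi=((1+\lambda)u+sA(u))/2$ increases with $u$. At $m^0$, the integrand is therefore $-(1-\lambda)/2$ times the quantile function of $u$. Hence $\Delta_s>0$ on $(0,1)$.

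Now let $m\in\ker\Gamma$ be nonnegative and close to $m^0$. By continuity, $\Delta_s>0$ on $[1/6,5/6]$. Because $10\lambda>9$, the atoms $u=\pm10$ are the extremes of both $\phi$ and $\xi$, and each has normalized mass above $1/6$. So the integrand equals $5(1-\lambda)$ on $(0,1/6)$ and $-5(1-\lambda)$ on $(5/6,1)$. Thus $\Delta_s\ge0$ on $[0,1]$ for both signs.

Fix $\eta>0$ so small that this holds throughout a neighborhood of the positive vector $\rho$ in $\ker\Gamma$. The matrix $\Gamma$ is rational. We can therefore choose rational vectors $m^1,\dots,m^K$ in this neighborhood whose convex hull contains a smaller one, of radius $r_0$. Rescale them to integer vectors with a common total $M$ on each half.

List $I_s$ with multiplicities $m^k$, in order of increasing $\xi$, as a map $\iota_s^k:\{1,\dots,M\}\to I_s$. The conditions $\Delta_s\ge0$ and $\Delta_s(1)=0$ give
$$\phi\circ\iota_s^k\in\mathcal P(\bar\xi^k),\qquad\text{where }\ \bar\xi^k=\tfrac12(\xi\circ\iota_+^k+\xi\circ\iota_-^k).$$

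Let $\mathcal S=\{1,\dots,K\}\times\{1,\dots,M\}$. Let $j$ range over all tuples $(s,\pi_1,\dots,\pi_K)$ of a sign and $K$ permutations of $\{1,\dots,M\}$. Set $s_j=s$ and $\iota_j(k,r)=\iota_s^k(\pi_k(r))$.

For each $j$ and $k$ there are probability weights $c_{jk}$ on permutations with
$$\phi\circ\iota_s^k\circ\pi_k=\sum_{\pi'}c_{jk}(\pi')\,\bar\xi^k\circ\pi'.$$
For $l=(s',\pi_1',\dots,\pi_K')$, put $W_{jl}=\frac12\prod_kc_{jk}(\pi_k')$. This gives (a).

For (b), write $m=\sum_k\beta_km^k$ with $\beta_k\ge0$, and give each point $(k,r)$ mass $\beta_k$. Taking the coefficients of least Euclidean norm makes the choice measurable in $m$. ∎

Call $a$ *$s$-bad* if $|2a_1-sa_2|\ge a_1$. An objective *$s$-fails* on $(X,y)$ if it has no solution or has an $s$-bad solution.

**Proposition 6 (one design must fail).** *Fix $y\in\mathbb R^n$, $b_1,\dots,b_n\in6\mathbb Z$ and $\omega_1,\dots,\omega_n\in\mathcal S$. Let $X_j$ have rows $x(b_k,\iota_j(\omega_k))$, padded with zeros if $p>2$. Every index objective $s_j$-fails on $(X_j,y)$ for some $j$.*

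*Proof.* First let $p=2$, and write $Z_j(a)=(X_ja,a)$. Put $f_j=Z_j(1,0)$ and $k_j=Z_j(1,s_j)$. Proposition 5(a) gives $f_j=\sum_lW_{jl}k_l$.

Suppose no design fails, and choose a solution $a^j$ for each. Then $a_1^j>0$ and $\varrho_j=s_ja_2^j/a_1^j\in(1,3)$. With $z_j=Z_j(a^j)/a_1^j$,
$$k_j=\varrho_j^{-1}z_j+(1-\varrho_j^{-1})f_j.$$
Stack these vectors as rows, and let $E=\operatorname{diag}(\varrho_j^{-1})$. Then $f=WEz+W(\mathrm{Id}-E)f$. The matrix $W(\mathrm{Id}-E)$ is nonnegative with row sums at most $2/3$, so
$$f=\sum_{r\ge0}\big(W(\mathrm{Id}-E)\big)^rWEz.$$
Thus a positive multiple of each $f_j$ is a convex combination of the points $Z_l(a^l)$.

Choose $j$ to maximize $\mathcal L_y(Z_j(a^j))$. Since sublevel sets are convex, some vector $(a_1,0)$ with $a_1>0$ is also a solution for $X_j$. That vector is $s_j$-bad, a contradiction.

For $p>2$, use the same convex combination. The additional coefficients affect neither the scores nor badness. ∎

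To treat Gaussian noise, we shall place overlapping copies of the atoms along the line. Neighboring copies share their bridge atoms. The next proposition divides the shared mass so that each copy stays in $\ker\Gamma$ after exponential tilting.

A *bridge pair* $(i,i')$ consists of two bridge atoms with the same $s$ and $\chi$, with $u=-3$ for $i$ and $u=3$ for $i'$. Note that $x(b,i')=x(b+6,i)$.

**Proposition 7 (balanced tilting).** *There is a function $m(z)\in\ker\Gamma$, analytic near $0$ with real Taylor coefficients, such that $m(0)=\rho$ and*
$$\begin{aligned}m_i(z)&=e^{zt_i}&&\text{for core atoms},\\ m_{i'}(z)+e^{6z}m_i(z)&=2\eta e^{3z}&&\text{for bridge pairs}.\end{aligned}\tag{9}$$

*Proof.* Define the core entries by (9). For each bridge pair, set
$$m_i=\eta e^{-3z}-f_i(z),\qquad m_{i'}=\eta e^{3z}+e^{6z}f_i(z).$$
Then (9) holds for any functions $f_i$.

The four vectors $\gamma_i=(s,\ s(6\chi-3),\ -6\chi)$ span $\mathbb R^3$. Also, $\gamma_{i'}$ is obtained from $\gamma_i$ by adding six times the first coordinate to the second. With $\Phi=\sum_if_i\gamma_i$, the equation $\Gamma m=0$ becomes
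$$\Phi_1=-\frac{d_1}{e^{6z}-1},\qquad\Phi_2=-\frac{d_2+6e^{6z}\Phi_1}{e^{6z}-1},\qquad\Phi_3=-\frac{d_3}{e^{6z}-1}.$$
By (8), these functions are analytic near $0$ and vanish there. A fixed real right inverse of the map $f\mapsto\Phi$ gives the $f_i$. ∎

### C. Theorem

We construct two laws $\mathsf M_+$ and $\mathsf M_-$ for $(x,y)$, each a single index model. We also construct one law for $(y,b,\omega)$ such that, for every $j$,
$$\mathrm{TV}\Big(\operatorname{law}\big(x(b,\iota_j(\omega)),y\big),\ \mathsf M_{s_j}\Big)\le Cn^{-2}.\tag{10}$$

**Step 1: binary responses.** Take $b=0$. Under $\mathsf M_s$, draw $i\in I_s$ with probability proportional to $\rho_i$. Set $x=x(0,i)$ and $\mathbb P(y=1\mid i)=(1+ht_i)/2$, where $h>0$ is a small constant. By (7), this is a single index model. Its link lies in $\mathcal C_\kappa$ once $a^*$ is taken to be a suitable multiple of $(1,2s)$.

By (8), the vectors $m^y=\big(\rho_i(1+(2y-1)ht_i)\big)_i$ lie in $\ker\Gamma$. For small $h$ they are within $r_0$ of $\rho$. Give $(y,\omega)$ probability proportional to $\mathsf p_{m^y}(\omega)$. Then (10) holds with zero error.

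**Step 2: the laws in cases (i) and (iii).** Let $\nu$ be a member of the family with interior natural parameter, translated to have mean zero. In case (i), $\nu=N(0,1)$. Put $\Lambda(\vartheta)=\log\int e^{\vartheta y}\nu(dy)$.

Write $m(z)=\sum_km_{[k]}z^k$. Choose $D\ge1$ so that $m$ is analytic on $|z|<1/D$ and $\|m_{[k]}\|_\infty\le D^k$ for all $k$. Fix $\beta>0$ with $3\beta D\le\min(1/4,r_0/2)$, and set
$$J=\lceil8\log n\rceil,\qquad\epsilon=\beta/\sqrt J,\qquad R=J/\beta,\qquad\mathcal B=6\mathbb Z\cap[-R,R].$$
Take $h=\epsilon/\sqrt2$ in case (i). Take $h=c_0\epsilon^2$ in case (iii), with $c_0$ a small constant. In both cases $h\asymp r_n$, and
$$0\le\Lambda(ht)\le\epsilon^2t^2/4\qquad\text{for }|t|\le R+10.\tag{11}$$

Let $w_y(t)=\exp(hty-\epsilon^2t^2/2)$. Define $\mathsf M_s$ by normalizing the measure
$$\rho_i\,w_y(b+t_i)\,\nu(dy),\qquad b\in\mathcal B,\ i\in I_s,\tag{12}$$
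and setting $x=x(b,i)$. As in lower bounds for deconvolution [19], the two laws of the mean differ only by a rapid oscillation.

Given $(b,i)$, the response has natural parameter $h(b+t_i)$. By (7),
$$\mathbb E[y\mid x]=\Lambda'\big(h\,g_s(x\cdot(1,2s))\big).$$
In case (i), $\Lambda'$ is the identity. In case (iii), its argument is at most $2c_0\beta$ in absolute value, so $\Lambda''$ is as nearly constant there as we wish. After extending the link linearly and rescaling $a^*$, Assumption 1 holds.

By (11), for $|t|\le R+10$,
$$e^{-\epsilon^2t^2/2}\le\int w_y(t)\,\nu(dy)\le e^{-\epsilon^2t^2/4}.\tag{13}$$
So the total mass of (12) is of order $1/\epsilon$. We also have
$$\mathsf M_s(|hy|>\beta)\le Ce^{-J/4}.\tag{14}$$

To see (14) in case (i), note that $\beta/h=\sqrt{2J}$. The mean $\mu=h(b+t_i)$ has weights $\rho_ie^{-\mu^2/2}$ on nine grids of spacing $6h$. Each of $|\mu|$ and $|y-\mu|$ thus exceeds $\sqrt{J/2}$ with probability at most $Ce^{-J/4}$. In case (iii), the conditional laws have uniformly exponential tails and $\beta/h=J/(c_0\beta)$, so a small $c_0$ suffices.

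**Step 3: the coupling in cases (i) and (iii).** For $b\in\mathcal B$ and $|hy|\le\beta$, put
$$m^{b,y}=\sum_{k<J}m_{[k]}\,w_y^{(k)}(b).$$
This is a real vector in $\ker\Gamma$.

Let $\zeta=hy-\epsilon^2b+\mathrm i\epsilon Z$ with $Z$ standard Gaussian. Then $|\operatorname{Re}\zeta|\le2\beta\le1$ and $(\mathbb E|\zeta|^J)^{1/J}\le3\beta$. Differentiating the identity $w_y(b+t)=w_y(b)\,\mathbb Ee^{\zeta t}$ gives
$$w_y^{(k)}(b+t)=w_y(b)\,\mathbb E[\zeta^ke^{\zeta t}].\tag{15}$$
Therefore
$$\|m^{b,y}/w_y(b)-\rho\|_\infty\le\sum_{k\ge1}(3\beta D)^k\le r_0,$$
and Proposition 5(b) applies. Draw $(y,b,\omega)$ from the normalization of
$$\mathbf 1\{|hy|\le\beta\}\,\mathsf p_{m^{b,y}}(\omega)\,\nu(dy),\qquad b\in\mathcal B.\tag{16}$$
Under $\iota_j$, this measure gives $(b,i)$ the density $m_i^{b,y}$ on $\{|hy|\le\beta\}$. We compare it with (12).

Let $\tilde m(z)=\sum_{k<J}m_{[k]}z^k$. Let $r(z)$ be the difference between the two sides of either equation in (9), with $\tilde m$ in place of $m$. We claim that
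$$|r(z)|\le C(2D|z|)^J\qquad\text{for }|\operatorname{Re}z|\le1.$$
For $|z|\le1/(2D)$, this follows from the tail of the Taylor series. For larger $|z|$, the exponentials are bounded on the strip and $\|\tilde m(z)\|_\infty\le2(2D|z|)^J$. This proves the claim, and hence $\mathbb E|r(\zeta)|\le C(6\beta D)^J\le C2^{-J}$.

By (15), for core atoms and bridge pairs respectively,
$$\begin{aligned}|m_i^{b,y}-w_y(b+t_i)|&\le C2^{-J}w_y(b),\\|m_{i'}^{b,y}+m_i^{b+6,y}-2\eta w_y(b+3)|&\le C2^{-J}w_y(b).\end{aligned}$$

Since $x(b,i')=x(b+6,i)$, the measures on $(x,y)$ induced by (12) and (16) differ in only three ways.

- The errors just displayed have total mass at most $C2^{-J}/\epsilon$, by (13).
- The unpaired bridge atoms at the two ends of $\mathcal B$ have mass at most $Ce^{-\epsilon^2(R-9)^2/4}\le Ce^{-J/4}$ in either measure.
- The part of (12) with $|hy|>\beta$ has mass at most $Ce^{-J/4}/\epsilon$, by (14).

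The total mass is of order $1/\epsilon$, and $e^{-J/4}\le n^{-2}$. Normalizing proves (10).

**Step 4: failure has constant probability.** In all three cases, draw $n$ independent copies of $(y,b,\omega)$. By Proposition 6, at least one of the $N$ designs fails. By (10), the data set $(X_j,y)$ is within $C/n$ of $\mathsf M_{s_j}^{\otimes n}$ in total variation. Hence, for some sign $s$,
$$\mathsf M_s^{\otimes n}(\mathcal L\text{ }s\text{-fails})\ge1/N-C/n.\tag{17}$$
The number $N$ depends only on $\kappa$.

**Step 5: failure forces error.** Under coefficients $a$, a bridge covariate has score
$$a_1(b+u)+3\chi(2a_1-sa_2).$$
Suppose $a$ is $s$-bad. For every $b$, some bridge covariate at level $b-3$ then scores at least as high as some bridge covariate at level $b+3$. The true mean of the latter is larger by at least $ch$. Any nondecreasing link therefore has squared errors on these two covariates that sum to at least $c^2h^2/2$.

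In case (ii), with probability $1-o(1)$, each of the nine covariates occurs at least $cn$ times.

In cases (i) and (iii), use the shifts $b\in12\mathbb Z$ with $|b|\le1/\epsilon$. There are at least $c/\epsilon$ of them. Their bridge covariates are distinct, and by (13) each has probability at least $c\epsilon$. By a Chernoff bound, with probability $1-o(1)$ all of them occur at least $cn\epsilon/2$ times.

On these events, $s$-failure implies $\operatorname{err}(\mathcal L)\ge ch\ge c'r_n$.

In case (i), Riemann sums give $\mathbb E\mu_1^4\to3$ and show that $\mathbb E\mu_1^8$ is bounded. So $\frac1n\sum_i\mu_i^4\le16\le B^4$ with probability $1-o(1)$.

For fixed $s$, all these events depend only on $X$. Intersect them with the event in (17) and condition on $X$. For $n\ge n_0$, we obtain an admissible design on which $\operatorname{err}(\mathcal L)\ge c'r_n$ with probability at least $1/(2N)$. It has at most $9|\mathcal B|=O(\log n)$ distinct rows, and nine in case (ii). ∎
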